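# Sharp communication exponents for fixed-dimensional composite quantile regression with non-randomly distributed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pilot sampling followed by a one-step update reproduces the full-sample composite quantile regression estimator from non-randomly stored data, but it moves more than $\sqrt N$ of the $N$ records. We determine how long the messages really have to be. We consider a possibly misspecified linear model with a nondegenerate Hessian and a fixed number $p$ of bounded covariates with bounded density. Storage may depend in any way on the covariates and on labels such as time or place, provided the conditional distribution function of the response given these variables has $s\ge2$ bounded derivatives. For any fixed number $r$ of rounds, polynomial message length and bound on the number of workers of the form $(r+1)N^\kappa$, we find the exact exponent of the minimax error over all protocols. With $r+1$ workers, the message length needed for full-sample efficiency has exponent $(p+1)/\{(p+2s)(1+s+\cdots+s^{r-1})\}$. With many workers a second obstruction can arise, and we determine its exponent too. For two rounds and $s=2$, the threshold is below $1/3$ with boundedly many workers and below $2/5$ with any number. If $r\ge2$ and $p\le2(s^r-s)+1$, the threshold for an unrestricted number of workers remains exact when storage may depend arbitrarily on the responses.

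**Keywords** Communication complexity · Composite quantile regression · Minimax rate · Non-random storage · Statistical efficiency

## 1 Introduction

### 1.1 Background

Large datasets are usually stored where or when they were collected. In a master-and-worker system the workers then differ in size and distribution, and none of them need resemble the whole sample. The analyst would still like to have the estimator that the pooled data would give. For quantile regression, and for the composite quantile regression (CQR) of Zou and Yuan (2008), that estimator is not a function of a few sample moments. It must be approximated through communication, whose cost is measured by the number of rounds and the length of the messages.

### 1.2 Related works

Under random storage, one round of averaging is efficient if there are not too many workers (Jiang et al. 2018; Volgushev et al. 2019). Iterative methods allow more workers (Chen et al. 2019; Tan et al. 2022), but start from a representative local sample.

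For non-random storage, Pan et al. (2022) proposed a random pilot sample followed by a one-step update. Jin et al. (2025), the starting point of this paper, developed that approach for CQR with errors independent of the covariates. Their method uses two rounds of uploads and a pilot of size $n\gg\sqrt N$. Li and Wang (2026) treat heterogeneous sites by repeatedly sending score-matching summaries. These works give sufficient amounts of communication.

Lower bounds for distributed estimation mostly concern identically distributed workers (Zhang et al. 2013; Shamir 2014; Braverman et al. 2016; Barnes et al. 2020). Another literature studies worst-case data, for selection (Munro and Paterson 1980), $\ell_1$ regression (Vempala et al. 2020) and sketching in fixed dimension (Li et al. 2023). The exponent $\alpha$ used below is known from the last of these works and from ridge-function approximation (Siegel 2023). Multi-resolution coding of gradients was used for one-shot learning by Salehkaleybar et al. (2021).

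### 1.3 Motivations and contributions

Jin et al. (2025) regard the transmission of the pilot as the price of non-random storage. This raises the question of what the unavoidable price is. The pooled sample is smooth on average, which a protocol can exploit. On the other hand, a large worker does not know which part of its local score will matter, and a small worker cannot distinguish structure from noise. To our knowledge, the resulting trade-off has not been determined before. Under the conditions of Sect. 3.2, our contributions are the following.

1. **The exact minimax exponent.** We construct a multiscale estimator and prove that no interactive protocol has a better error exponent (Theorems 1 and 2). The result covers every fixed dimension, integer smoothness $s\ge2$ and number of rounds.
2. **The threshold for efficiency.** Above an explicit message length, the estimator is asymptotically equivalent to the global one. Below it, no protocol is even $\sqrt N$-consistent (Corollary 1). Polynomially long messages remain necessary when the linear conditional quantiles are correctly specified.
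3. **Response-dependent storage.** For $r\ge2$ and $p\le2(s^r-s)+1$, additive summaries attain the threshold for an unrestricted number of workers under every storage rule (Theorem 3).

Our lower bounds allow the error distribution to depend on the covariates. We do not claim them for the submodel with independent errors.

Section 2 states the problem. Section 3 gives the estimator and the theory, and Sect. 4 evaluates the thresholds. Section 5 concludes. The proofs are in the Appendix.

## 2 Problem statement

### 2.1 Standard composite quantile regression

Let $(X_i,Y_i)$, $i\le N$, be i.i.d. in $\mathbb R^p\times\mathbb R$, with $p\ge1$. Fix levels $0<\tau_1<\cdots<\tau_M<1$. The case $M=1$ is ordinary quantile regression. With $\theta=(b_1,\dots,b_M,\beta^T)^T$ and $\rho_\tau(t)=t\{\tau-I(t<0)\}$, the global estimator is

$$\hat\theta\in\arg\min_\theta\sum_{m=1}^M\sum_{i=1}^N\rho_{\tau_m}(Y_i-b_m-X_i^T\beta).$$

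Put $d=p+1$, $z=(1,x^T)^T\in\mathbb R^d$ and $z^{(m)}=(\mathbf e_m^T,x^T)^T\in\mathbb R^{M+p}$, where $\mathbf e_m$ is a coordinate vector. A subscript $i$ means that $x=X_i$. The empirical and population scores are

$$\Psi_N(\theta)=\frac1N\sum_{i,m}z_i^{(m)}\{I(Y_i\le b_m+X_i^T\beta)-\tau_m\},\qquad\Psi=E\Psi_N.$$

The target $\theta^*$ is the zero of $\Psi$. It is meaningful without correct specification (Angrist et al. 2006), which matters when unlike sites are pooled. We call the model *correctly specified* if $P(Y\le b_m^*+X^T\beta^*\mid X)=\tau_m$ for every $m$.

### 2.2 Distributed composite quantile regression

The sample is split into sets $\mathcal S_1,\dots,\mathcal S_K$ of arbitrary sizes $n_k$. In each of $r$ rounds, all workers simultaneously send $B$ bits to the master. A message may depend on the worker's data, on public random coins and on all messages of earlier rounds. Broadcasts by the master are not counted as rounds, so the method of Jin et al. (2025) has $r=2$. The master finally outputs $\tilde\theta$. We take

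$$B=\lfloor N^\gamma\rfloor,\qquad K\le(r+1)N^\kappa,\qquad 0<\gamma\le1,\quad0\le\kappa\le1.$$

The value $\kappa=1$ imposes no restriction. A protocol is *efficient* if $\sqrt N(\tilde\theta-\hat\theta)\to0$ in probability. Stochastic orders are uniform over the distributions and storage rules under consideration.

The following quantities describe the answer:

$$\alpha=\frac{p+2s}{2d},\qquad\sigma_t=\frac{s^t-1}{s-1},\qquad\ell_t=\alpha\gamma\sigma_t,$$

$$g_1=\frac{1+\gamma+de-pu}{2},\qquad g_2=\frac{1-\kappa+u}{2},\qquad g_3=\frac{1+\gamma+e+2u}{4},$$

$$g(e)=\min_{u\ge e}\max\{su,g_1,g_2,g_3\},\qquad\Phi(e)=\min\{se+\alpha\gamma,\ g(e)\}.\tag{1}$$

Both $g$ and $\Phi$ are continuous and nondecreasing on $[0,\infty)$. One round will improve an error $N^{-e}$ to about $N^{-\Phi(e)}$, down to the sampling error. Since $\ell_{t+1}=s\ell_t+\alpha\gamma$, we define

$$R=\Phi(\ell_{r-1})=\min\{\alpha\gamma\sigma_r,\ g(\alpha\gamma\sigma_{r-1})\}.\tag{2}$$

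## 3 Multiscale composite quantile regression

### 3.1 Multiscale estimator

A one-step update transmits the score and its slope at one point. We instead transmit the score over the whole region in which $\theta^*$ may still lie, one scale at a time.

We use convolution smoothing, as in Fernandes et al. (2021). Let $\mathcal K$ be the integral of a smooth kernel on $[-1,1]$ with mass one and vanishing moments of orders $1,\dots,s+p$. Let $\Psi_{N,h}$ be $\Psi_N$ with each $I(Y_i\le t)$ replaced by $\mathcal K((t-Y_i)/h)$. Put $\psi(u)=\mathcal K(2u)-\mathcal K(u)$. For $v\in\mathbb R^d$, define

$$G_h(v)=\frac1N\sum_iz_i\,\mathcal K\Big(\frac{z_i^Tv-Y_i}{h}\Big),\qquad D_h(v)=G_{h/2}(v)-G_h(v)=\frac1N\sum_iz_i\,\psi\Big(\frac{z_i^Tv-Y_i}{h}\Big).$$

Then $\Psi_{N,h}(\theta)$ is a fixed linear function of $N^{-1}\sum_iz_i$ and the values $G_h(b_m,\beta)$. Write $D_h=\sum_k(n_k/N)D_h^k$, where $D_h^k$ is the average over worker $k$.

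A round has a current accuracy $\delta=N^{-e}$ and a target $\varepsilon=N^{-e'}$. For a small $\eta>0$, put $B'=\lceil N^{-\eta}B\rceil$ and $h_j=2^{-j}N^{2\eta}\delta B^{-1/d}$. Let $h_*$ be the first $h_j$ that is at most $\varepsilon^{1/s}$. Then

$$G_{h_*}=G_{h_0}+\sum_{h_j>h_*}D_{h_j}.\tag{3}$$

Each $D_h$ is needed on a cube of side $O(\delta)$, and is sent in one of three ways.

- **(E1) Sketch.** Each worker evaluates its share of $D_h$ on a common, uniformly shifted grid of spacing $N^{-\eta}h$. It sends a CountSketch with $B'$ buckets. The master adds the sketches, decodes and interpolates.
- **(E2) Codebook.** Each worker sends $n_k$ and the index of the codeword uniformly closest to $D_h^k$. The codebook is that of Lemma 3, with $n=B'$.
- **(E3) Thinning.** Workers with $n_k\ge\nu=N^\eta h/\varepsilon^2$ use (E2). The others keep each record with probability $\pi=\min\{1,B'/(\delta\nu)\}$, and send the kept records that contribute to $D_h$ on the cube. The master weights these by $1/\pi$.

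CountSketch (Charikar et al. 2004) maps a vector $y$ of polynomial length to $O(B'\log N)$ random signed sums of its entries. With probability at least $1-1/N$, every entry can be recovered within $C\|y\|/\sqrt{B'}$.

**Algorithm 1** (Multiscale CQR). Start from $\theta^0=0$ and $e=0$. For $t=1,\dots,r$:

- **Step 1: Localization.** The master broadcasts the cube $\Theta$ with center $\theta^{t-1}$ and half-width $2L\delta$, where $L$ is the constant in Sect. 3.2.
- **Step 2: Encoding.** Each worker sends $\sum_{i\in\mathcal S_k}z_i$. For each $m$, it encodes (3) on the projection of $\Theta$ onto $(b_m,\beta)$. It sends its share of $G_{h_0}$ on a grid of spacing $N^{-\eta}h_0$. For $D_h$ with $h=N^{-u}$, it uses the encoding (E$j$) for which $g_j$ is largest.
- **Step 3: Updating.** The master assembles an approximation $\hat\Psi$ of $\Psi_{N,h_*}$. It lets $\theta^t$ minimize $\|\hat\Psi\|$ over $\Theta$, to within $1/N$.

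Output $\tilde\theta=\theta^r$.

**Remark 1.** Real numbers are rounded to $O(\log N)$ bits, which changes $\hat\Psi$ by $O(N^{-2})$. The exponents for each round are chosen in Appendix A.3. The algorithm uses $s$ and $L$. We do not optimize computing time, and the search in (E2) may be expensive.

### 3.2 Theoretical results

Fix $p$, the quantile levels, $r\ge1$, an integer $s\ge2$ and a constant $L\ge1$.

(A1) $X\in[-1,1]^p$ has a density bounded by $L$.

(A2) The conditional distribution function $F(y\mid x)$ has continuous $y$-derivatives of orders $1,\dots,s$, all bounded by $L$.

(A3) $\Psi$ has a zero $\theta^*$ with $\|\theta^*\|_\infty\le L$ and $J=\nabla\Psi(\theta^*)\succeq I/L$.

(A4) There are labels $W_i$ such that $(X_i,W_i,Y_i)$ are i.i.d. and $F(y\mid x,w)$ satisfies (A2). The partition is any function of $\{(X_i,W_i)\}_{i\le N}$ and independent randomness.

**Remark 2.** The case $s=2$ is a density with bounded derivative, as in Jin et al. (2025). No smoothness in $x$ is required, although (A1) is stronger than their moment condition. Condition (A4) includes sorting by covariates and uneven random allocation, the non-random strategies in their simulations. It excludes sorting by the response, which Theorem 3 treats.

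**Proposition 1.** *Assume (A1)–(A4). Let $0\le e<1/2$ and $0<e'<\min\{\Phi(e),1\}$, and let $\eta$ be small enough. Outside an event of probability $o(1)$, if $\theta^*\in\Theta$, then a round of Algorithm 1 uses at most $B$ bits per worker and*

$$\sup_\Theta\|\hat\Psi-\Psi_{N,h_*}\|\le\varepsilon.$$

*If only (E1) is used, the same holds without (A4), with $\Phi$ replaced by*

$$\Phi_0(e)=\min\Big\{se+\alpha\gamma,\ \frac{s(1+\gamma+de)}{2s+p}\Big\}.$$

Messages that would exceed $B$ bits are truncated, so the budget always holds.

**Theorem 1.** *Assume (A1)–(A4). If $R>1/2$, Algorithm 1 can be tuned to be efficient. If $R\le1/2$, then for every $\xi>0$ it can be tuned so that $\|\tilde\theta-\theta^*\|=O_p(N^{-R+\xi})$.*

**Theorem 2.** *Let $L$ exceed a constant depending only on $p$, $s$ and the quantile levels.*

*(i) If $R<1/2$, then for every $\xi>0$,*

$$\liminf_{N\to\infty}\ \inf_{\rm protocols}\ \sup\ P\big(|\tilde\beta_1-\beta_1^*|\ge N^{-R-\xi}\big)\ge\frac12,$$

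*where the supremum is over distributions and storage rules satisfying (A1)–(A4).*

*(ii) The same statement holds with the supremum restricted to correctly specified models, if $R$ is computed from (2) with $s$ in place of $\alpha$.*

Together with the usual parametric lower bound, Theorems 1 and 2(i) identify the minimax error as $N^{-\min(R,1/2)+o(1)}$.

**Corollary 1.** *Under (A1)–(A4), with $L$ as in Theorem 2, define*

$$\gamma_r(\kappa)=\max\left[\frac1{2\alpha\sigma_r},\ \min\left\{\frac{p\min\{\kappa,1/(2s)\}}{1+d\alpha\sigma_{r-1}},\ \frac{p}{p+2+(3p+2)\alpha\sigma_{r-1}}\right\}\right].\tag{4}$$

*If $\gamma>\gamma_r(\kappa)$, an efficient protocol exists. If $\gamma<\gamma_r(\kappa)$, no protocol is uniformly $\sqrt N$-consistent for $\beta^*$.*

**Theorem 3.** *Assume only (A1)–(A3), with $L$ as in Theorem 2. Let the partition depend on the whole sample in any way, but not on the protocol's coins. Suppose that $\kappa=1$, $r\ge2$ and $p\le2(s^r-s)+1$. Then both conclusions of Corollary 1 hold with the same threshold $\gamma_r(1)$.*

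## 4 Numerical values of the thresholds

Table 1 evaluates (4) for $s=2$.

**Table 1** The pair $\gamma_r(0)$, $\gamma_r(1)$, for few workers and for any number of workers

| | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $p=1$ | 2/5, 2/5 | 2/15, 2/15 | 2/35, 2/35 |
| $p=5$ | 2/3, 5/7 | 2/9, 5/22 | 2/21, 2/21 |
| $p=20$ | 7/8, 10/11 | 7/24, 70/201 | 1/8, 5/37 |
| $p\to\infty$ | 1, 1 | 1/3, 2/5 | 1/7, 1/6 |

Under pilot sampling, a worker holding a fixed fraction of the data sends more than $\sqrt N$ records. Since $\alpha>1/2$, formula (4) gives $\gamma_2(0)<1/3$ and $\gamma_2(1)<2/5$. The pilot's message length is therefore polynomially suboptimal in every dimension. For $p=5$, the dimension simulated by Jin et al. (2025), the exact exponent is $5/22$, and by Theorem 3 this holds for arbitrary storage.

For one round with $s=2$, $p\ge2$ and $\kappa=1$, the threshold is $p/(p+2)$. It comes from $g(0)$, which does not involve $\alpha$. By Theorem 2(ii), it is also exact for correctly specified models.

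## 5 Conclusion

Under (A1)–(A4), the cost of efficient CQR has two sources. A large worker must describe its score at many parameter values, because it does not yet know which will matter. This gives the first term in (4). In addition, a narrow feature of the distribution can move the pooled estimator while being invisible to each of many small workers. This gives the second term. Theorem 1 shows that there is no further polynomial obstruction.

Three questions remain open here. Our bounds do not match in general for correctly specified models. They need not match for response-dependent storage outside the range of Theorem 3. Finally, we have not determined the subpolynomial factors or allowed $p$ to grow.

## Appendix

Constants $c,C>0$ may depend on all fixed parameters, including $\eta$. In exponents, the constant in $O(\eta)$ does not depend on $\eta$. Throughout, $N$ is large.

### A.1 Six lemmas

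**Lemma 1.** *Assume (A1)–(A3), and let $h\to0$.*

*(a) $\|\Psi(\theta)\|\ge c\min(\|\theta-\theta^*\|,1)$, and $\Psi(\theta)=J(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$.*

*(b) $\sup_\theta\|\Psi_{N,h}-\Psi\|=O(h^s)+O_p(N^{-1/2})$. Uniformly on any shrinking neighborhood of $\theta^*$,*

$$\Psi_{N,h}(\theta)=\Psi(\theta)+\Psi_N(\theta^*)+O(h^s)+o_p(N^{-1/2}).$$

*(c) $\hat\theta=\theta^\circ+o_p(N^{-1/2})$, where $\theta^\circ=\theta^*-J^{-1}\Psi_N(\theta^*)$.*

*Proof.* The map $\Psi$ is the gradient of a convex function with Lipschitz Hessian. This gives (a) near $\theta^*$, and monotonicity along rays extends the lower bound.

The summands of $\Psi_N$ form a bounded VC-type class, with $L^2$ increments at most $C\|\theta-\theta'\|^{1/2}$. The maximal inequalities for such classes (van der Vaart and Wellner 1996, Sect. 2.14) give (b) for $\Psi_N$, without the term $h^s$. Now $\Psi_{N,h}$ is a kernel average of $\Psi_N$ over common shifts of the intercepts of size at most $h$. The same average of $\Psi$ is $\Psi+O(h^s)$ by (A2). This proves (b).

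Almost surely no hyperplane contains more than $d$ observations, so $\|\Psi_N(\hat\theta)\|\le C/N$. Part (a) and the unsmoothed form of (b) now give (c). ∎

**Lemma 2.** *Assume (A1)–(A2). For a fixed cube $V$ of side $O(\delta)$ and $h\le\delta$,*

$$E\int_V\|D_h(v)\|^2dv\le C(\delta h^{p+2s}+\delta^dh/N).$$

*Proof.* The variance at each $v$ is at most $Ch/N$, which gives the second term.

The moment conditions allow us to write $\psi'=\chi^{(s)}$, where $\chi$ is supported in $[-1,1]$ and has vanishing moments of orders $0,\dots,p$. Hence $|\hat\chi(t)|^2\le C|t|^p$. Integrating by parts, each coordinate of $ED_h$ equals $h^sT$ on $V$, where

$$T(b,\beta)=\iint a(x,y)\,h^{-1}\chi\Big(\frac{b+x^T\beta-y}{h}\Big)dx\,dy.$$

Here $a$ is a coordinate of $z$, multiplied by the density of $X$ and by $F^{(s)}(y\mid x)$, and restricted to a slab of width $O(\delta)$. Thus $\|a\|_2^2\le C\delta$.

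The Fourier transform of $T$ in $b$ is $\hat\chi(ht)\hat a(-t\beta,t)$. Plancherel's identity and the substitution $\omega=-t\beta$ give

$$\|T\|_2^2=C\iint|\hat\chi(ht)|^2|t|^{-p}|\hat a(\omega,t)|^2d\omega\,dt\le Ch^p\delta.\qquad∎$$

**Lemma 3.** *Let $V$ be a cube of side $O(\delta)$, and let $h\le\delta$. Consider all finite averages of functions*

$$v\mapsto z\int\psi((z^Tv-y)/h)\,dF(y),$$

*with $x\in[-1,1]^p$ and $F$ as in (A2). For each $n\ge2$, there is a codebook of at most $\exp(Cn\log n)$ functions that approximates every such average on $V$ within $C\delta^sn^{-\alpha}$.*

*Proof.* We use the following result of Siegel (2023, Theorem 3). On the unit ball of $\mathbb R^d$, consider $\int(\omega^Tw-t)_+^{s-1}d\mu(\omega,t)$, where $\mu$ is a signed measure on $S^{d-1}\times[-1,1]$ of total variation at most one. It can be approximated uniformly within $Cn^{-1/2-(2s-1)/(2d)}=Cn^{-\alpha}$ by such an integral with $n$ atoms. Rounding the weights and locations to precision $n^{-\alpha-1}$ leaves $\exp(Cn\log n)$ functions and preserves the error bound.

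An average in the lemma equals $\int\psi'(u)\bar G(v-hu\mathbf e_1)du$, where $\bar G$ is the corresponding average of $zF(z^Tv)$. Rescale a ball of radius $C\delta$ containing all these arguments to the unit ball. By Taylor's formula with integral remainder, each coordinate of $\bar G$ is a polynomial of degree less than $s$ plus an integral of the above form with total variation at most $C\delta^s$. Integration against $\psi'$ annihilates the polynomial and is bounded in the uniform norm. ∎

**Lemma 4.** *If $n\ge2$ is a $d$th power, there is a set $A\subset[-2,2]^d$ of $n$ points, with mean zero and mutual distances at least $n^{-1/d}$, such that*

$$\#\{a\in A:|y-z^Ta|\le t\}\le C(nt+\log n)$$

*for all $x\in[-1,1]^p$, $y\in\mathbb R$ and $t>0$.*

*Proof.* Divide $[-1,1]^d$ into $n$ equal cubes. In each, independently choose a uniform point in the concentric cube of half the side. The expected count in a slab is at most $Cnt$. Apply Chernoff's bound to the polynomially many slabs whose parameters lie on a bounded grid of mesh $1/n$. Within $[-1,1]^d$, every slab is contained in one of these of half-width at most $t+C/n$. Finally, subtract the mean. ∎

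**Lemma 5.** *Let $w_0$ be smooth and supported in $[-1,1]^p$. Let $\varphi$ be bounded and supported in $[-2,2]$, with vanishing moments of orders $0,\dots,q-1$. If $\|v\|/H$ is large enough, then*

$$\Big|\int w_0(x)\varphi(z^Tv/H)dx\Big|\le C(H/\|v\|)^q.$$

*Proof.* If all slope coordinates of $v$ are smaller than $\|v\|_\infty/(2p)$ in absolute value, the integrand vanishes. Otherwise choose a slope coordinate that is at least this large. Substitute $u=z^Tv/H$ for the corresponding $x_j$, and expand $w_0$ in $u$ to order $q$. ∎

The last lemma bounds what a short message says about many alternatives at once. It plays the role of the Fisher information bounds of Barnes et al. (2020), but controls the whole likelihood ratio. Its proof uses a paired sample, as in Steinke and Zakynthinou (2020).

**Lemma 6.** *Let $Z_1,\dots,Z_\nu$ be i.i.d., and let $f=(f_1,\dots,f_n)$ satisfy*

$$Ef=0,\qquad\nu Eff^T\preceq\lambda I,\qquad\|f\|^2\le\lambda\ \text{ everywhere},$$

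*where $\sqrt\lambda\le1/(4\log(2n))$. Put $\mathcal L_j=\prod_i\{1+f_j(Z_i)\}$. If $\Pi$ is a function of the sample with at most $2^b$ values, then*

$$\sum_jE\{E(\mathcal L_j\mid\Pi)-1\}^2\le C\lambda(b+1)\log(2n).$$

*Proof.* Generate $\nu$ pairs of independent observations, and select $Z_i$ from pair $i$ by a fair bit $\iota_i$. Let $\mathcal G$ be generated by the pairs. For $0<\varrho\le1$, put $\mathcal L_j^\varrho=\prod_i\{1+\varrho f_j(Z_i)\}$. The unselected observations are independent of the sample, and $Ef=0$. Therefore

$$E\{E(\mathcal L^\varrho\mid\mathcal G)\mid Z_1,\dots,Z_\nu\}=\mathcal L^{\varrho/2}.\tag{5}$$

Write $\mathcal L_j^\varrho=\exp(\log\mathcal L_j^\varrho)$, and define $U_j$ by replacing $\exp$ with its tangent line to the right of $\log2$. For $k=\lfloor1/(\varrho\sqrt\lambda)\rfloor$, we have $E(\mathcal L_j^\varrho)^k\le\exp(k^2\varrho^2\lambda)\le3$. It follows that

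$$E\|\mathcal L^\varrho-U\|^2\le3n2^{2-k}\le C\varrho^2\lambda.\tag{6}$$

Let $\zeta=\log(1+\varrho f)$, coordinatewise. Then $\|\zeta\|^2\le4\varrho^2\lambda$. For a unit vector $a$,

$$|a^T(\zeta-\varrho f)|\le\varrho^2\|f\|\Big(\sum_ja_j^2f_j^2\Big)^{1/2},$$

so $\nu E\zeta\zeta^T\preceq4\varrho^2\lambda I$. Let $\Gamma$ be the matrix whose $i$th column is the difference of $\zeta$ across pair $i$.

For independent positive semidefinite $n\times n$ matrices $Q_i$ of norm at most $c_0$, the matrix Chernoff bound gives $E\|\sum Q_i\|\le2\|\sum EQ_i\|+c_0\log n$ (Tropp 2015, Theorem 5.1.1). Hence

$$E\|\Gamma\|^2\le C\varrho^2\lambda\log(2n).$$

Condition on $\mathcal G$, and split $a$ into its positive and negative parts. Then $a^TU$ is a difference of two convex, $2\|\Gamma\|$-Lipschitz functions of $\iota\in[0,1]^\nu$. Convex Lipschitz functions of independent bits are sub-Gaussian about their means, at the scale of their Lipschitz constants (Talagrand 1996). For an event $\mathcal A$ of conditional probability $\pi$, maximizing over $a$ thus gives

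$$\|E(U\mid\mathcal A,\mathcal G)-E(U\mid\mathcal G)\|^2\le C\|\Gamma\|^2\log(2/\pi).$$

Average this over the values of $\Pi$, whose entropy is at most $b\log2$, and then over $\mathcal G$. By Jensen's inequality, (5) and (6),

$$\|E(\mathcal L^\varrho-\mathcal L^{\varrho/2}\mid\Pi)\|_{L^2}\le C\varrho\sqrt{\lambda(b+1)\log(2n)}.$$

Sum over $\varrho=1,1/2,1/4,\dots$, and use $\mathcal L_j^\varrho\to1$. ∎

### A.2 Proof of Proposition 1

We work on the event $\theta^*\in\Theta$. Each projected cube, even after doubling, then lies in a deterministic cube $V$ of side $O(\delta)$ centered at $(b_m^*,\beta^*)$. All bounds on the data are taken over $V$, so the dependence of $\Theta$ on earlier rounds is harmless. Each round uses fresh coins.

There are $O(\log N)$ terms in (3). It suffices to send each with $O(B'\log^2N)$ bits and error at most $N^{-c}\varepsilon$, with failure probability $O(N^{-c})$.

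*Interpolation.* Derivatives of order $q$ of $G_h$ and $D_h$ are $O(h^{-q})$. Consider piecewise tensor-product interpolation of degree $q-1$ from a grid of spacing $N^{-\eta}h$ on the doubled cube. Its error is $O(N^{-\eta q})$ plus a constant times the largest nodal error. Take $q\ge2/\eta$. The grid for $G_{h_0}$ has $O(N^{-\eta d}B)$ points, so that term is settled.

Now let $h=N^{-u}$ be a detail scale. For small $\eta$ we have $\varepsilon^{1/s}<h\le\delta$. Thus $u\ge e$ and $su<e'<g(e)$, and the selected encoding has $g_j\ge g(e)>e'$. Also $\delta^sB^{-\alpha}\le N^{-c}\varepsilon$, with $c$ independent of $\eta$, because $e'<se+\alpha\gamma$.

*Encoding (E1).* Averaging over the grid shift turns the sum of squared nodal values into an integral divided by $(N^{-\eta}h)^d$. Apply Lemma 2, Markov's inequality and the CountSketch guarantee. With probability $1-O(N^{-\eta})$, the squared nodal errors are at most

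$$N^{O(\eta)}\Big(\frac{\delta h^{2s-1}}{B}+\frac{\delta^dh^{-p}}{NB}\Big)\le N^{O(\eta)}\big(\delta^{2s}B^{-2\alpha}+N^{-2g_1}\big).\tag{7}$$

Here we used $h\le h_0$ and $2\alpha=1+(2s-1)/d$. For small $\eta$, this is at most $N^{-c}\varepsilon^2$.

*Encoding (E2).* Condition on all $(X_i,W_i)$ and on the partition. By (A4), the summands of $D_h^k(v)$ are independent and bounded, with variance $O(h)$. Use Bernstein's inequality on a polynomially fine grid, and the Lipschitz bound between grid points. With probability $1-O(1/N)$, for all $k$ and all $v\in V$, the deviation of $D_h^k$ from its conditional mean is at most

$$C\log N\,\big(\sqrt{h/n_k}+1/n_k\big).\tag{8}$$

The conditional mean belongs to the class in Lemma 3. The coding error is therefore at most (8) plus $C\delta^s(B')^{-\alpha}$. After weighting by $n_k/N$, the terms (8) sum to at most $C\log N(\sqrt{hK/N}+K/N)$. Now $hK/N\le CN^{-2g_2}\le N^{-c}\varepsilon^2$ and $h\ge\varepsilon$, which gives the required bound.

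*Encoding (E3).* For $n_k\ge\nu$, expression (8) is $O(N^{-\eta/2}\varepsilon\log N)$. A smaller worker sends only records within $O(\delta)$ of the hyperplane given by $(b_m^*,\beta^*)$. By Chernoff's bound, each such worker sends $O(B')$ records.

If $\pi=1$, there is no thinning error. Otherwise, with probability $1-O(1/N)$, at most $CNh$ records contribute at each point of a fine grid in $V$. Bernstein's inequality, now conditional on the data, bounds the thinning error uniformly by

$$C\log N\Big(\sqrt{\frac h{\pi N}}+\frac1{\pi N}\Big).$$

We have $h/(\pi N)\le CN^{2\eta+2e'-4g_3}\le N^{-c}\varepsilon^2$. Together with $h\ge\varepsilon$, this proves the first assertion.

Finally, (E1) is linear in the data, so (7) holds for every partition. The number $s(1+\gamma+de)/(2s+p)$ is the average of $su$ and $g_1$ with weights proportional to $p$ and $2s$. Thus $su<e'<\Phi_0(e)$ implies $g_1\ge\Phi_0(e)$. This proves the second assertion. ∎

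### A.3 Proof of Theorem 1

Put $e_0=0$ and $e_{t+1}=\min\{1/2,\Phi(e_t)\}$. If $e_{r-1}=\ell_{r-1}$, then $\Phi(e_{r-1})=R$. Otherwise, at the first $t$ with $e_t\ne\ell_t$, the value $e_t$ is $1/2$ or $g(e_{t-1})$. Both exceed $1/4$. Since $\Phi(e)\ge se>1/2$ for $e>1/4$, we then have $\Phi(e_{r-1})>1/2$. It therefore suffices to prove the theorem with $\Phi(e_{r-1})$ in place of $R$.

By continuity, choose $\bar e_0=0$ and $0<\bar e_t<e_t$ for $1\le t<r$, with $\bar e_t<\Phi(\bar e_{t-1})$ and $\bar e_{r-1}$ as close to $e_{r-1}$ as desired. Round $t$ uses $e=\bar e_{t-1}$. For $t<r$, it uses an admissible $e'>\bar e_t$.

Suppose that $\theta^*\in\Theta$. Compare $\|\hat\Psi(\theta^t)\|$ with $\|\hat\Psi(\theta^*)\|$. Proposition 1 and Lemma 1(a),(b) give

$$\|\theta^t-\theta^*\|=O_p(N^{-e'}+N^{-1/2}).$$

By induction, with probability tending to one, $\theta^*$ lies in the central half of the cube in every round. In the last round, choosing $e'$ close to $\min\{\Phi(e_{r-1}),1\}$ proves the rate statement.

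If $\Phi(e_{r-1})>1/2$, we may take $e'>1/2$ in the last round. Since $\delta\gg N^{-1/2}$, the point $\theta^\circ$ belongs to $\Theta$ with probability tending to one. Lemma 1 gives $\hat\Psi(\theta^\circ)=o_p(N^{-1/2})$, so the same bound holds at $\tilde\theta$. It also gives

$$\hat\Psi(\tilde\theta)=J(\tilde\theta-\theta^\circ)+o_p(N^{-1/2}).$$

Efficiency follows from Lemma 1(c). ∎

### A.4 Proof of Theorem 2

We encode $\theta^*$ in $r+1$ successively finer digits, each held by a different group of workers. A group cannot communicate its digit until the preceding digit is known. This is the principle of pointer chasing (Nisan and Wigderson 1993). A digit is hidden either in a table of decoys or, in the spirit of Shamir (2014), in sampling noise.

We may assume $R+\xi<1/2$. Let $\eta>0$ be sufficiently small relative to $\xi$.

**Step 1: Scales.** Fix a smooth density $w$ supported in $(-1,1)^p$. Fix a smooth distribution function $F_0$ with bounded derivatives and $F_0(y)=y$ on $[\tau_1/2,(1+\tau_M)/2]$. Choose a constant $H_0>0$ such that the intervals $[\tau_m-2H_0,\tau_m+2H_0]$ are disjoint and lie in that range.

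Let $\varphi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Require its moments of orders below $q=\lceil(2r+5)/\eta\rceil$ to vanish.

The digits $a_t$, $0\le t\le r$, are independent and uniform on sets $A_t$. The sets $A_0,\dots,A_{r-1}$ come from Lemma 4. We take $A_r=\{\pm\mathbf e_2\}$, the direction of the first slope. Put $\varepsilon_0=N^{-\eta}$.

Levels $1,\dots,r-1$ are *table levels*, and so is level $r$ if $R=\ell_r$. At a table level $t$, set

$$|A_{t-1}|=n\asymp N^\eta B,\qquad H_t=N^{-\eta}\varepsilon_{t-1}n^{-1/d},\qquad\varepsilon_t=N^{-\eta}H_t^sn^{-p/(2d)}.$$

Then $\varepsilon_t=N^{-(s+1)\eta}\varepsilon_{t-1}^sn^{-\alpha}=N^{-\ell_t-O(\eta)}$.

If $R=g(\ell_{r-1})<\ell_r$, level $r$ is a *noise level*. Let $u$ attain the minimum in (1) for $e=\ell_{r-1}$. Set

$$H_r=N^{-u},\qquad\varepsilon_r=N^{-R-\xi/2},\qquad D=N\varepsilon_r^2/H_r\ge1,$$

$$K'=\lceil N^\eta D\rceil,\qquad\nu=\lceil N/K'\rceil\asymp N^{-\eta}H_r/\varepsilon_r^2,\qquad|A_{r-1}|=n'\asymp N^\eta DB.$$

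Each of $su,g_1,g_2,g_3$ is at most $R$. For small $\eta$, these four inequalities give, in that order,

$$\varepsilon_r\le N^{-\eta}H_r^s,\qquad H_r\le N^{-\eta}\varepsilon_{r-1}(n')^{-1/d},\qquad K'\le N^\kappa,\qquad n'\le\varepsilon_{r-1}\nu.\tag{9}$$

**Step 2: Distributions and storage.** A node of depth $t$ is a sequence $\mathbf j=(j_0,\dots,j_{t-1})$ with $j_i\in A_i$. Its center is $c(\mathbf j)=\sum_{i<t}\varepsilon_ij_i$. The *true* node is $(a_0,\dots,a_{t-1})$. For $a\in A_t$, define the ridge

$$S_t[\mathbf j,a](x,y)=-\varepsilon_t\,z^Ta\ \varphi\Big(\frac{y-z^Tc(\mathbf j)}{H_t}\Big).$$

At level $0$ and at a noise level, let $\Delta_t$ be the single ridge at the true node, with $a=a_t$.

At a table level, let $\Delta_t=\sum_{\mathbf j}S_t[\mathbf j,\mathsf T_t(\mathbf j)]$. The sum is over all nodes of depth $t$ if $t=1$, and over those with $j_0=a_0$ if $t\ge2$. The entry of the table $\mathsf T_t$ at the true node is $a_t$. The other entries are independent and uniform on $A_t$.

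Let $X$ have density $w$, and let $W$ be independent of $X$ and uniform on $\{0,\dots,r\}$. Put

$$F(y\mid x,W=t)=F_0(y)+(r+1)\sum_m\Delta_t(x,y-\tau_m).\tag{10}$$

Records with label $t$ go to group $t$. Each group is one worker, except at a noise level. There the records are divided, in index order, among $K'$ workers holding at most $\nu$ each. By (9), the number of workers is admissible.

**Step 3: Smoothness.** We show that, with probability $1-o(1)$, the $y$-derivatives of all $\Delta_t$ up to order $s$ are uniformly $o(1)$. For a single ridge this follows from $\varepsilon_tH_t^{-s}=o(1)$.

Consider a table level $t$. For $1\le i\le t-2$ we have $\varepsilon_i\le n^{-\alpha}$, and so

$$n\varepsilon_{i+1}/\varepsilon_i\le n^{1-s\alpha}\le1.$$

This uses $s\ge2$ and $\alpha>1/2$.

Fix $(x,y)$, and count the ridges whose support contains it. For $1\le i\le t-2$, such a node satisfies $|y-z^T\sum_{l\le i}\varepsilon_lj_l|\le C\varepsilon_{i+1}$. Given the earlier indices, Lemma 4 leaves $O(\log N)$ choices of $j_i$. The last index has at most $C(nH_t/\varepsilon_{t-1}+\log N)\le Cn^{p/d}$ choices. For $t\ge2$, the index $j_0$ is fixed. Hence at most $n^{p/d}(\log N)^C$ ridges contribute.

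Given $a_0$, the table entries are independent with mean zero. Hoeffding's inequality on a polynomially fine grid in $(x,y)$, and Lipschitz continuity between grid points, bound the derivatives uniformly by

$$\varepsilon_tH_t^{-s}n^{p/(2d)}(\log N)^C=o(1).$$

For the exceptional tables, whose probability is $o(1)$, redefine $\Delta_t=0$. Then (10) is always a distribution function, and (A1), (A2) and (A4) hold for a fixed $L$.

**Step 4: The target.** Suppose that no table is exceptional, and put $v^*=\sum_{t=0}^r\varepsilon_ta_t$. The true center of depth $t$ is within $O(\varepsilon_t)=o(H_t)$ of $v^*$. Its ridge therefore equals $-\varepsilon_tz^Ta_t$ at $y=z^Tv^*$. These terms sum to $-z^Tv^*$. Averaging (10) over $W$ gives

$$F(\tau_m+z^Tv^*\mid x)=\tau_m+\sum_t\sum_{\mathbf j\ {\rm not\ true}}S_t[\mathbf j,\mathsf T_t(\mathbf j)](x,z^Tv^*).\tag{11}$$

If a node of depth $t$ first leaves the true path at index $i$, then

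$$\|v^*-c(\mathbf j)\|\ge\varepsilon_in^{-1/d}-C\varepsilon_{i+1}\ge N^\eta H_t/2.$$

By Lemma 5, its ridge contributes $O(N^{-\eta q})$ to the population score. There are $O(N^{2r})$ nodes. So $\Psi=O(1/N)$ at the parameter with $(b_m,\beta)=\tau_m\mathbf e_1+v^*$.

On a fixed neighborhood of this parameter, $\nabla\Psi\succeq\frac12\sum_mEz^{(m)}z^{(m)T}\succ0$. Hence (A3) holds, and

$$\beta_1^*=\mathbf e_2^Tv^*+O(1/N).\tag{12}$$

**Step 5: A group alone cannot reveal its digit.** Condition on the labels and on all coins, so that the protocol is deterministic. Regard a table as part of its worker's input. Given $a=(a_0,\dots,a_r)$, the inputs of different workers are independent.

Call the above law of group $t$ *planted*. For $t\ge1$, define its *null* law as follows. At a table level, the entry at the true node is also drawn independently. At a noise level, $\Delta_t=0$. The null law does not depend on $a$ if $t=1$, and depends at most on $a_0$ if $t\ge2$.

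The inputs that produce a given transcript form a product set $\prod_k\mathcal R_k$. Here $\mathcal R_k$ contains the inputs on which worker $k$ sends its recorded messages, given the recorded history. The likelihood ratio for changing a group from null to planted is therefore

$$\Lambda=\prod_{k\ \text{in the group}}\Lambda_k,\qquad\Lambda_k=\frac{P_{\rm planted}(\mathcal R_k\mid a)}{P_{\rm null}(\mathcal R_k\mid a)},\tag{13}$$

whatever the laws of the other groups.

*Claim.* Fix $t\ge1$ and $a_0,\dots,a_{t-2}$. For any protocol of at most $r$ rounds run by group $t$ alone, the planted and null laws of $(a_{t-1},a_t,\text{transcript})$ are within $o(1)$ in total variation. The bound is uniform over protocols and fixed values.

At a table level, the transcript has at most $rB$ bits. Under the null law, the $n$ entries indexed by the possible values of $a_{t-1}$ are independent. Their mutual informations with the transcript therefore sum to at most $rB\log2$. The planted law is the null law conditioned on one of these entries. So the average Kullback–Leibler divergence is at most $rB\log2/n=o(1)$, and Pinsker's inequality proves the claim.

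At a noise level, also fix $a_r$, and write $\varepsilon=\varepsilon_r$, $H=H_r$ and $\delta=\varepsilon_{r-1}$. If $a_{r-1}=j$, a planted record has density $1+f_j$ relative to a null record, where

$$f_j(x,y)=(r+1)\sum_m\partial_yS_r[(a_0,\dots,a_{r-2},j),a_r](x,y-\tau_m).$$

Under the null law, $Ef_j=0$ and $Ef_j^2\le C\varepsilon^2/H$. By (9), distinct centers are at least $N^\eta H$ apart. The autocorrelation of $\varphi'$ satisfies the conditions of Lemma 5, so $|Ef_jf_{j'}|\le CN^{-\eta q}\varepsilon^2/H$ for $j\ne j'$. Thus $\nu Eff^T\preceq\lambda I$, with $\lambda=C\nu\varepsilon^2/H\asymp N^{-\eta}$.

Lemma 4 also gives

$$\|f\|^2\le C\frac{\varepsilon^2}{H}\Big(\frac{n'}{\delta}+\frac{\log N}{H}\Big)\le\lambda,$$

because $n'\le\delta\nu$ and $\nu H\ge\log N$ by (9).

Fix a worker $k$ and the inputs of the others. The transcript partitions worker $k$'s inputs into at most $2^{rB}$ cells, and $\mathcal R_k$ is the cell containing its input. Apply Lemma 6, average over $a_{r-1}$, and sum over $k$. Under the null law,

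$$\sum_kE(\Lambda_k-1)^2\le\frac{CK'\lambda B\log N}{n'}\le\frac{CDB\log N}{n'}=o(1).$$

Both $\Lambda_k$ and $\Lambda_k\Lambda_l$, $k\ne l$, are likelihood ratios, so they have mean one. The variables $\Lambda_k-1$ are therefore uncorrelated. Both their sum and their sum of squares tend to zero in probability. Hence $\Lambda\to1$ in probability, and the total variation distance $E(1-\Lambda)_+$ tends to zero. This proves the claim.

**Step 6: One digit per round.** Let $\mathbb H_v$ be the law in which groups $0,\dots,v-1$ are planted and the others are null. The actual law is $\mathbb H_{r+1}$. Let $T_t$ be the transcript through round $t$. Let $d(t,v)$ be the total variation distance between the laws of $(a,T_t)$ under $\mathbb H_v$ and $\mathbb H_{v+1}$. We prove by induction on $t$ that

$$d(t,v)=o(1),\qquad1\le t\le v\le r.\tag{14}$$

By (13), $d(t,v)=E_{\mathbb H_v}(1-\Lambda)_+$, where $\Lambda$ is the ratio for group $v$ through round $t$. It depends only on $a$, $T_{t-1}$ and the messages of group $v$ in round $t$. For $t=1$ these messages involve no other group, so the claim applies.

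Let $t\ge2$. Group $v$ is null under both $\mathbb H_v$ and $\mathbb H_{t-1}$. Given $(a,T_{t-1})$, its inputs have the null law restricted to the sets $\mathcal R_k$ determined by $T_{t-1}$. Its messages in round $t$ thus have the same conditional law in both cases. It follows that

$$d(t,v)\le\sum_{v'=t-1}^{v-1}d(t-1,v')+E_{\mathbb H_{t-1}}(1-\Lambda)_+.$$

The sum is $o(1)$ by induction. By (13), the last term is the total variation distance caused by planting group $v$ in $\mathbb H_{t-1}$. Under that law, the inputs of the other groups depend on $a$ only through $a_0,\dots,a_{t-2}$. Condition on those inputs and on $a_0,\dots,a_{v-2}$. The digits $a_{v-1}$ and $a_v$ remain independent and uniform, and what remains is a protocol run by group $v$ alone. The claim proves (14).

Under $\mathbb H_r$, the digit $a_r$ is independent of the transcript and of the earlier digits. Its two values change $\mathbf e_2^Tv^*$ by $2\varepsilon_r$. Since $d(r,r)=o(1)$, under the actual law

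$$P\big(|\tilde\beta_1-\mathbf e_2^Tv^*|\ge\varepsilon_r\big)\ge\tfrac12-o(1).$$

Average over the labels and coins. Some fixed choice of digits and non-exceptional tables then satisfies the same bound. For small $\eta$ we have $\varepsilon_r\ge2N^{-R-\xi}$, so (12) proves part (i).

**Step 7: Correct specification.** For each table level $t$, instead take $A_{t-1}$ to be $n$ equally spaced points of the segment $[-1,1]\mathbf e_1$. Set

$$H_t=N^{-\eta}\varepsilon_{t-1}/n,\qquad\varepsilon_t=N^{-\eta}H_t^s.$$

Then $\varepsilon_t=N^{-s\gamma\sigma_t-O(\eta)}$. Choose the type of the last level, and define a noise level, as in Step 1 with $s\gamma\sigma_t$ in place of $\ell_t$.

The ridges of a table are now parallel and have disjoint supports, so Step 3 is immediate. Every non-true node satisfies $|z^T(v^*-c(\mathbf j))|>H_t$ for all $x\in[-1,1]^p$. The sum in (11) therefore vanishes identically, and the model is correctly specified. Steps 5 and 6 are unchanged. This proves part (ii). ∎

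### A.5 Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Compare each term in (1) with $1/2$. We find that $g(e)-1/2$ has the same sign as

$$\frac{\gamma+de}{p}-\min\Big\{\frac1{2s},\ \kappa,\ \frac{1-\gamma-e}{2}\Big\}.$$

Substitute $e=\alpha\gamma\sigma_{r-1}$ and solve for $\gamma$. The sign changes at the inner minimum in (4). The other term in (2) crosses $1/2$ at $\gamma=1/(2\alpha\sigma_r)$. So $R-1/2$ has the sign of $\gamma-\gamma_r(\kappa)$, and Theorems 1 and 2 apply. ∎

*Proof of Theorem 3.* The lower bound follows from Corollary 1, because the class of storage rules has been enlarged.

For the upper bound, write $\sigma=\sigma_{r-1}\ge1$. We have

$$2s(1+d\alpha\sigma)-\{p+2+(3p+2)\alpha\sigma\}=2s-2-p+\alpha\sigma\{(2s-3)p+2s-2\}.$$

Since $\alpha>1/2$, this is positive if $s\ge3$ or $r\ge3$. If $r=s=2$, it exceeds $3-p/2$, which is positive because $p\le5$. Therefore

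$$\gamma_r(1)=\max\Big\{\frac1{2\alpha\sigma_r},\ \frac p{2s(1+d\alpha\sigma)}\Big\}.$$

It follows that $\gamma>\gamma_r(1)$ implies $\Phi_0(\ell_{r-1})>1/2$.

At $\gamma=\gamma_r(1)$ we have $\ell_{r-1}<1/(2s)$. A protocol may use less than its budget, so we may assume that $\gamma$ is close enough to $\gamma_r(1)$ for this inequality to persist. Then $\gamma<1/(s\sigma)$. The dimension condition reads $p\le2s(s-1)\sigma+1$, so $p\gamma<2s-2+1/s$. For $1\le t\le r-1$, we obtain

$$s(1+\gamma+d\ell_{t-1})-(2s+p)\ell_t=s-\frac{p\gamma}2-(2s-1)\ell_t>0.$$

Hence $\Phi_0(\ell_{t-1})=\ell_t$ in all rounds before the last. The proof of Theorem 1 now applies with $\Phi_0$ and $e_t=\ell_t$, using the second assertion of Proposition 1. ∎
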